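\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Multiple Testing Along an Arbitrary Ordering:\\ an Optimal Signal Condition Free of the Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to select variables in the Gaussian model $Y=X\beta+\epsilon$ is to order them using $Y$, and then to decide by multiple testing where to cut the list. Let $\delta$ be the probability that the $k_0$ relevant variables are not ranked first. \citet{Rohart} bounds the probability of a wrong selection by $\alpha+\gamma+\delta$, under a signal condition that grows with the number $p$ of variables and with $\|X\beta\|$. We obtain the same bound under a condition involving neither, for every design and every ordering rule, with $k_0$ and the variance unknown. For fixed $\alpha$ and $\gamma$, it is enough that the standardized coefficients and $\sqrt{n-k_0}$ exceed a multiple of $(\log ek_0)^{3/2}$. We prove that this order is optimal for the coefficients. An explicit procedure, which calls the ordering rule polynomially many times, loses at most a factor $\log k_0$. The results are non asymptotic.
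\end{abstract}

\section{Introduction}

When candidate variables are numerous, as in genomic studies, their selection often starts with a ranking. It may come from marginal p-values, from a greedy algorithm, from the Lasso path or from resampling, possibly combined with expert knowledge. The analyst must then decide how many variables to keep. This is delicate because the same observations have already been used to produce the ranking.

Several answers are available. Building on the tests of \citet{Baraud}, \citet{Rohart} calibrates Fisher statistics against a greedy ordering of pure noise. Residual ratio thresholding \citep{KK18,KK19} applies a union bound over the variables that could have entered. In both cases the squared signal must be at least of order $\log p$, however good the ranking is. The same term appears in the guarantees for selectors that are optimal when nothing is known about the support \citep{Ndaoud,Gao}. \citet{Zhang} obtain scales that depend on the ranks of the relevant variables by building a ranking into a complexity penalty. Sample splitting \citep{Wasserman} and randomization \citep{Tian} avoid the union bound, but they give the ranking less information and so change its probability of success. Finally, one can condition on the selection. \citet{Fithian} construct valid conditional tests along a general path of models, and \citet{Markovic} approximate conditional laws by rerunning a black box. Conditioning may cost much power \citep{Kivaranovic}, and we know of no recovery guarantee for these tests that covers all ordering rules.

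The present paper determines how much signal is needed to cut an arbitrary ranking at the right place. The model is
\begin{equation}\label{model}
Y=\mu+\epsilon,\qquad \mu=X\beta,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),
\end{equation}
where $X=(X_1,\dots,X_p)$ is any fixed $n\times p$ matrix, and $\beta$ and $\sigma>0$ are unknown. We wish to recover $J=\{j:\beta_j\ne0\}$, whose size $k_0\ge1$ is unknown too. For $T\subset\{1,\dots,p\}$, let $V_T$ be the span of $(X_j)_{j\in T}$ and $\Pi_T$ the orthogonal projector onto it. The signal is measured by the smallest standardized coefficient in the true model,
\[
\Delta=\min_{j\in J}\|\mu-\Pi_{J\setminus\{j\}}\mu\|/\sigma .
\]
If the relevant columns are orthonormal, then $\Delta=\min_{j\in J}|\beta_j|/\sigma$.

An \emph{ordering rule} is any Borel map from $\R^n$ to the permutations of $\{1,\dots,p\}$. It may depend on $X$. Let $S_m(y)$ be the set of the $m$ indices that it ranks first at $y$, and put
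\[
E_T=\{y:S_{|T|}(y)=T\},\qquad \delta=\PP(Y\notin E_J).
\]
Thus $\delta$ is the error probability of an oracle that knows $k_0$ and cuts the list there.

For unknown variance, Theorem 3.6 of \citet{Rohart} states that $\PP(\hat J\ne J)\le\alpha+\gamma+\delta$ under conditions $(R_{3,k})$, $k<k_0$. When the relevant columns are orthogonal, the last of these conditions already requires
\begin{equation}\label{old}
\Delta^2\ge 8\Big(2+\frac{\|\mu\|^2}{n\sigma^2}\Big)\log(p-k_0+1),
\end{equation}
and therefore $n\ge 8k_0\log(p-k_0+1)$. Our main result, Theorem \ref{thD}, reaches the same conclusion, with the same $\delta$ and for any design, as soon as
\[
\Delta\wedge\sqrt{n-k_0}\ \ge\ \frac{C_0}{\gamma}\Big(\log\frac{ek_0}{\alpha\gamma}\Big)^{3/2}.
\]
So $p$ matters only through $\delta$. Theorem \ref{lower} shows that neither the exponent $3/2$ nor the factor $1/\gamma$ can be improved in the condition on $\Delta$.

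Throughout, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the usual Euclidean norm and inner product, and $C_0$ is an absolute constant. We write $\phi_{\mu,\sigma}$ for the density of $\mathcal N_n(\mu,\sigma^2I_n)$, $\PP_{\mu,\sigma}$ and $\EE_{\mu,\sigma}$ for the corresponding law and expectation, and $\bar\Phi$ for the standard Gaussian tail function.

Section \ref{upper} describes the procedures and their guarantees. Section \ref{optimal} gives the lower bound. All proofs are collected in Appendix \ref{proofs}.

\section{Non-ordered variable selection with unknown variance}\label{upper}

\subsection{The general procedure}

To each nonempty set $T$, of size $m$, we attach the null hypothesis that one of its variables can be dropped:
\[
H_T:\quad \mu\in\bigcup_{j\in T}V_{T\setminus\{j\}}.
\]
A test is a Borel function $\varphi_T:\R^n\to[0,1]$ that vanishes outside $E_T$. The set $T$ is \emph{confirmed} with probability $\varphi_T(Y)$. Confirmed sets are of the form $S_m(Y)$, so they are nested. We define $\hat J$ as the largest one, and $\hat J=\emptyset$ if there is none. As in \citet{Fithian}, the level is controlled conditionally on selection:
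\begin{equation}\label{level}
\EE_{\mu,\sigma}\varphi_T\le\alpha_m\PP_{\mu,\sigma}(E_T)\quad\text{under $H_T$, for all }\sigma>0,\qquad \alpha_m=\frac{\alpha}{m(m+1)}.
\end{equation}

\begin{lemma}\label{reduction}
If \eqref{level} holds for all $T$, then
\[
\PP(\hat J\supsetneq J)\le\alpha\qquad\text{and}\qquad\PP(\hat J\ne J)\le\alpha+\delta+\EE_{\mu,\sigma}(\one_{E_J}-\varphi_J).
\]
\end{lemma}

The difficulty is to make the last term small when nothing is known about the shape of $E_J$. Fix $T$ of size $m$ and an integer $K\ge12$, to be chosen below. Set
\begin{equation}\label{param}
N=n-m,\quad L=\log\frac{8mK}{\alpha},\quad h=\frac1{20K\sqrt L},\quad z=1000KL^{3/2},\quad\eta=\frac{4L}N .
\end{equation}
Call $T$ \emph{eligible} if its columns are linearly independent and $N\ge z^2$. Otherwise we take $\varphi_T=0$. For eligible $T$ and $j\in T$, let $e_j$ be a unit vector of $V_T$ orthogonal to $V_{T\setminus\{j\}}$. Define
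\[
\hat\sigma(y)=\|y-\Pi_Ty\|/\sqrt N,\qquad \Gamma_xy=\Pi_Ty+e^x(y-\Pi_Ty)\quad(x\in\R).
\]
Let $B_T$ be the set of $y\in E_T$ that pass the following two checks.
\begin{itemize}
\item[(a)] $|\ip y{e_j}|\ge z\hat\sigma(y)$ for all $j\in T$.
\item[(b)] There are $l,l'\in\{1,\dots,K\}$ such that $\Gamma_{l\eta}y\in E_T$ and $\Gamma_{-l'\eta}y\in E_T$.
\end{itemize}
Check (a) compares the Student statistics with a threshold that does not depend on $p$. Check (b) asks that $T$ still be selected after a slight inflation, and after a slight deflation, of the residual. It protects $\hat\sigma$ against overfitting.

\begin{lemma}\label{variance}
Let $T$ be eligible, $\mu\in V_T$ and $\sigma>0$.
\begin{itemize}
\item[(i)] $\PP_{\mu,\sigma}\big(B_T\cap\{\hat\sigma/\sigma\notin(1/2,2)\}\big)\le\frac{\alpha_m}2\PP_{\mu,\sigma}(E_T)$.
\item[(ii)] If $\min_{j\in T}|\ip\mu{e_j}|\ge3z\sigma$, then $\PP_{\mu,\sigma}(E_T\setminus B_T)\le5/K$.
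\end{itemize}
\end{lemma}

\subsection{An explicit procedure}

Large Student statistics may be an artefact of the ordering. To exclude this, we look for nearby points that also lead to $T$ and are much more likely than $Y$ under $H_T$. Let
\[
\mathcal A=\{\pm e_j:j\in T\},\qquad \mathcal V_h=\big\{h(la-l'a'):\ a,a'\in\mathcal A,\ l,l'\in\{0,\dots,3K\}\big\}.
\]
The third check is the following.
\begin{itemize}
\item[(c)] The convex hull of $\{v\in\mathcal V_h:y+\hat\sigma(y)v\in E_T\}$ contains $ha/2$ for every $a\in\mathcal A$.
\end{itemize}
Continuing the lettering of \citet{Rohart}, we call Procedure `C' the one that takes
\[
K=\lceil12/\gamma\rceil\vee\lceil\log_2(8m)\rceil
\]
and confirms an eligible $T$ when $Y\in B_T$ and $Y$ passes (c). At step $m$ it makes $O(m^2K^2)$ calls to the ordering rule and solves $2m$ linear programs.

A point fails (c) when it is almost extreme, in some direction, among its neighbours in $E_T$. The next lemma shows that such points are rare, whatever the set. Write $\|g\|_*=\max_{a\in\mathcal A}\ip ga$ for $g\in V_T$.

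\begin{lemma}\label{geometry}
Let $\lambda\ge1$ and $h'>0$ satisfy $6Kh'\lambda\le1$. Let $F\subset\{x\in V_T:\|x\|_*\le\lambda\}$ be a Borel set and $g:F\to V_T\setminus\{0\}$ a Borel map such that
\begin{equation}\label{extreme}
\ip{g(x)}{x'-x}<\frac{h'}2\|g(x)\|_*\qquad\text{whenever }x,x'\in F\text{ and }x'-x\in\mathcal V_{h'}.
\end{equation}
Let $Z$ be standard Gaussian in $V_T$.
\begin{itemize}
\item[(i)] If $K\ge\log_2(8m)$, then $\PP(Z\in F)\le6/K$.
\item[(ii)] If $\ip{g(x)-g(x')}{x-x'}\ge0$ for all $x,x'\in F$, then $\PP(Z\in F)\le2/K$.
\end{itemize}
\end{lemma}

The proof builds many disjoint displaced copies of $F$, in the spirit of the bound of \citet{Nazarov} on the Gaussian perimeter of a polytope. Near ties between directions are broken by geometric random variables, a device borrowed from \citet{Linial}.

\begin{theorem}\label{thC}
Consider Model \eqref{model} with any design and any ordering rule, and let $\alpha,\gamma\in(0,1)$. Procedure `C' satisfies $\PP(\hat J\supsetneq J)\le\alpha$ for all $\beta$ and $\sigma$. If
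\[
(R_C):\qquad \Delta\wedge\sqrt{n-k_0}\ge C_0\Big(\frac1\gamma+\log k_0\Big)\Big(\log\frac{ek_0}{\alpha\gamma}\Big)^{3/2},
\]
then $\PP(\hat J\ne J)\le\alpha+\gamma+\delta$.
\end{theorem}

\subsection{A procedure with the optimal condition}

The term $\log k_0$ in $(R_C)$ comes from the assumption in Lemma \ref{geometry}(i). To remove it, we replace check (c) by a test obtained from a minimax argument. Against a mixture of null distributions, the relevant direction $g$ is a subgradient of a convex function, so Lemma \ref{geometry}(ii) applies.

\begin{lemma}\label{minimax}
For every $K\ge12$ and every eligible $T$, there is a test $\varphi_T\le\one_{B_T}$ that satisfies \eqref{level} and
\begin{equation}\label{power}
\EE_{\mu,\sigma}(\one_{B_T}-\varphi_T)\le6/K\qquad\text{for all }\mu\in V_T,\ \sigma>0.
\end{equation}
\end{lemma}

Procedure `D' uses these tests with $K=\lceil12/\gamma\rceil$. It depends only on $X$, the ordering rule, $\alpha$ and $\gamma$.

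\begin{theorem}\label{thD}
Consider Model \eqref{model} with any design and any ordering rule, and let $\alpha,\gamma\in(0,1)$. Procedure `D' satisfies $\PP(\hat J\supsetneq J)\le\alpha$ for all $\beta$ and $\sigma$. If
\[
(R_D):\qquad \Delta\wedge\sqrt{n-k_0}\ge\frac{C_0}\gamma\Big(\log\frac{ek_0}{\alpha\gamma}\Big)^{3/2},
\]
then $\PP(\hat J\ne J)\le\alpha+\gamma+\delta$.
\end{theorem}

\noindent\textbf{Comments}
\begin{enumerate}
\item The conditions involve only the relevant columns. They cover $p<n$, $p\ge n$ and the ultra-high-dimensional case $k_0\log(p/k_0)\gg n$ alike. For bounded $k_0$, they ask only that $\Delta$ and $n-k_0$ exceed a constant.

\item Suppose that $\Delta\wedge\sqrt{n-k_0}\gg(\log ek_0)^{3/2}$ along a sequence of problems. Then $\limsup\{\PP(\hat J\ne J)-\delta\}\le\alpha+\gamma$ for any fixed $\alpha,\gamma$. In this range, a recovery threshold proved for a ranking algorithm that is told $k_0$ carries over, with the same constant, to unknown $k_0$ and $\sigma$. If the ranking uses outside knowledge, both $\delta$ and $\PP(\hat J\ne J)$ can be small with $\Delta^2\ll\log p$.

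\item For fixed $\alpha$ and $\gamma$, $(R_D)$ is weaker than \eqref{old} in its demand on $\Delta$ when $\log p\gg(\log ek_0)^3$. It is not weaker in every regime, but one need not choose. Let $\hat J'$ be any other estimator that cuts the same list. The union $\hat J\cup\hat J'$ is wrong with probability at most $\PP(\hat J'\ne J)+\alpha$ in all cases, and at most $\alpha+\gamma+\delta+\PP(\hat J'\supsetneq J)$ under $(R_D)$.

\item For an ordering based on resampling, such as the Bolasso ordering of \citet{Rohart}, draw the bootstrap indices once and keep them fixed. The theorems hold given these indices, and hence on average over them.
\end{enumerate}

\subsection{The case of a very reliable ordering}

If $\delta$ is polynomially small in $k_0$, the exponent $3/2$ can be lowered to $1/2$. Procedure `C-bis' takes $K=1$, $L=\log(8m/(\alpha\gamma))$, $h=\sqrt L$, $z=25\sqrt L$ and $\eta=4L/N$ in the definitions of eligibility and of $B_T$. It confirms an eligible $T$ when $Y\in B_T$ and $Y+h\hat\sigma(Y)a\in E_T$ for all $a\in\mathcal A$.

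\begin{proposition}\label{reliable}
For any design and any ordering rule, Procedure `C-bis' satisfies $\PP(\hat J\supsetneq J)\le\alpha$. If $\Delta\wedge\sqrt{n-k_0}\ge75\sqrt{\log(8k_0/(\alpha\gamma))}$, then
\[
\PP(\hat J\ne J)\le\alpha+\gamma+\Big(\frac{8k_0}{\alpha\gamma}\Big)^6\delta .
\]
\end{proposition}

Ordered variable selection is the case $\delta=0$.

\section{Optimality of the condition on the signal}\label{optimal}

In view of Proposition \ref{reliable}, one might expect $\Delta$ of order $\sqrt{\log k_0}$ to suffice in Theorem \ref{thD}. It does not, even if $\sigma$ is known, $n$ is arbitrarily large, and the estimator is free to ignore the ordering.

\begin{theorem}\label{lower}
There are absolute constants $c_0>0$ and $k_*$ with the following property. Let $k\ge k_*$, $n\ge2k$, $k^{-1/200}\le\kappa\le1/5$ and $\sigma=1$. There exist a design with $p\le k$ linearly independent columns, an ordering rule, and a finite set $\mathcal B$ of vectors $\beta$, each satisfying
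\[
k_0\le k\qquad\text{and}\qquad\Delta\ge\frac{c_0}\kappa(\log k)^{3/2},
\]
such that every estimator $\hat J$ has $\PP(\hat J\ne J)>\kappa+\delta$ for some $\beta\in\mathcal B$.
\end{theorem}

Take $\alpha=\gamma=\kappa/2$ in Theorem \ref{thD}, with $k,n,\kappa$ as above. The two theorems then identify the smallest $\Delta$ that guarantees an error of at most $\kappa+\delta$ for all designs, all orderings and all $k_0\le k$. Up to absolute constants, it is $\kappa^{-1}(\log k)^{3/2}$.

In the construction, a factor $\log k$ comes from the number of places where the list can plausibly be cut. A further factor $\sqrt{\log k}$ arises because the ordering puts last the weakest of many independent signals, whose observed strength fluctuates only on the scale $1/\sqrt{\log k}$.

\section{Conclusion}

Once the variables have been ordered, the signal needed to find the right cut does not depend on their number. In the worst case over designs and orderings it is of order $(\log k_0)^{3/2}$. The explicit Procedure `C' attains the condition $(R_D)$, up to a constant, when $\gamma\le1/\log k_0$. For larger $\gamma$ we attain it only with Procedure `D', for which we give no algorithm. Our numerical constants were chosen to keep the proofs short and are too large for practical use. We do not claim that the condition on $n-k_0$ is optimal, nor that the exponent $3/2$ is needed for orthogonal designs.

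\appendix
\section{Proofs}\label{proofs}

We begin with three facts used repeatedly. The set $T$ is eligible and $\mu\in V_T$.

First, let $\Psi$ be a Borel bijection that multiplies Lebesgue measure by a constant $d$. Call $\log\{d\,\phi_{\mu,\sigma}(\Psi y)/\phi_{\mu,\sigma}(y)\}$ the \emph{gain} of $\Psi$ at $y$. By a change of variables,
\begin{equation}\label{transport}
\text{if the gain is at least $t$ on $A$, then }\ \PP_{\mu,\sigma}(A)\le e^{-t}\,\PP_{\mu,\sigma}(\Psi A).
\end{equation}
Put $Q=N\hat\sigma^2/\sigma^2$. The map $\Gamma_x$ has $d=e^{Nx}$ and gain
\begin{equation}\label{gain1}
Nx-(e^{2x}-1)Q/2.
\end{equation}
For $v\in V_T$, the map $y\mapsto y+\hat\sigma(y)v$ is a translation on each affine space parallel to $V_T$. It has $d=1$ and gain
\begin{equation}\label{gain2}
-\big(\hat\sigma\ip{y-\mu}v+\hat\sigma^2\|v\|^2/2\big)/\sigma^2 .
\end{equation}

Second, let $\lambda=\sqrt{2L}$ and
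\[
G_{\mu,\sigma}=\big\{y:\ |Q-N|\le4\sqrt{NL},\ \|\Pi_Ty-\mu\|_*\le\lambda\sigma\big\}.
\]
On this set $1/2\le Q/N\le2$, so $\hat\sigma/\sigma\in(1/2,2)$. By Lemma 1 of \citet{Laurent}, a $\chi^2_N$ variable exceeds $N+2\sqrt{NL}+2L$, or falls below $N-2\sqrt{NL}$, with probability at most $e^{-L}$ each. With the Gaussian tail bound this gives
\begin{equation}\label{typical}
\PP_{\mu,\sigma}(G_{\mu,\sigma}^c)\le(m+2)e^{-L}\le1/(2K).
\end{equation}

Third, the choices \eqref{param} give $L>4.5$ and
\begin{equation}\label{numbers}
hz=50L,\quad 6Kh\lambda\le0.43,\quad(6Kh)^2\le0.02,\quad|\mathcal V_h|\le e^{2L},\quad e^{-2L}\le\alpha_m/32 .
\end{equation}
Every $v\in\mathcal V_h$ satisfies $\|v\|\le6Kh$ and $|\ip gv|\le6Kh\|g\|_*$.

\begin{proof}[\textbf{Proof of Lemma \ref{reduction}}]
If $T\supsetneq J$, then $H_T$ holds. For each $m$, the sets $E_T$ with $|T|=m$ are disjoint. Hence
\[
\PP(\hat J\supsetneq J)\le\sum_{T\supsetneq J}\EE_{\mu,\sigma}\varphi_T\le\sum_{m\ge1}\alpha_m\sum_{|T|=m}\PP_{\mu,\sigma}(E_T)\le\alpha .
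\]
If $J$ is confirmed and no strict superset is, then $\hat J=J$. The probability that $J$ is not confirmed is $\delta+\EE_{\mu,\sigma}(\one_{E_J}-\varphi_J)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{variance}}]
(i) Let $x=l\eta$ with $1\le l\le K$. Eligibility gives $x\le1/2$, so $e^{2x}-1\le4x$ and $1-e^{-2x}\ge x$. By \eqref{gain1}, $\Gamma_x$ has gain at least $Nx/2=2lL$ on $\{Q\le N/4\}$, and $\Gamma_{-x}$ has gain at least $2lL$ on $\{Q\ge4N\}$. By check (b) and \eqref{transport}, the probability in (i) is at most
\[
2\sum_{l\ge1}e^{-2lL}\,\PP_{\mu,\sigma}(E_T)\le4e^{-2L}\,\PP_{\mu,\sigma}(E_T)\le\frac{\alpha_m}2\PP_{\mu,\sigma}(E_T).
\]

(ii) On $G_{\mu,\sigma}$ we have $|\ip y{e_j}|\ge(3z-\lambda)\sigma\ge2z\sigma\ge z\hat\sigma$, so (a) holds. Let $F$ be the set of $y\in E_T\cap G_{\mu,\sigma}$ such that $\Gamma_{l\eta}y\notin E_T$ for $l=1,\dots,K$. The sets $\Gamma_{l\eta}F$, $1\le l\le K$, are disjoint. Indeed, $\Gamma_{l\eta}y=\Gamma_{l'\eta}y'$ with $l>l'$ would give $\Gamma_{(l-l')\eta}y=y'\in E_T$.

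For $|x|\le K\eta$ we have $|x|\sqrt{NL}\le1/250$ and $e^{2x}-1\le2x+4x^2$. So on $G_{\mu,\sigma}$ the gain \eqref{gain1} is at least
\[
-|x|\,|Q-N|-2x^2Q\ge-4|x|\sqrt{NL}-4x^2N\ge-\log2 .
\]
By \eqref{transport}, $K\PP_{\mu,\sigma}(F)/2\le1$. The same argument applies with $-\eta$ in place of $\eta$. Adding \eqref{typical} gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{geometry}}]
Let $x\in F$, $a\in\mathcal A$ and $0\le t\le3Kh'$. The standard Gaussian density at $x+ta$ is at least $e^{-t\lambda-t^2/2}\ge e^{-5/8}>1/2$ times its value at $x$. Thus
\begin{equation}\label{half}
\PP(Z\in F'+ta)\ge\tfrac12\PP(Z\in F')\qquad\text{for every Borel set }F'\subset F.
\end{equation}

(i) Normalize so that $\|g(x)\|_*=1$, and write $g_a(x)=\ip{g(x)}a$. Let $(\xi_a)_{a\in\mathcal A}$ be independent, with $\PP(\xi_a=l)=2^{-l-1}$ for $l\ge0$. For $s\in\{K,\dots,2K-1\}$ and $c\in\mathcal A$, put $F_{s,c}=\emptyset$ if $\max_a\xi_a>K$ or $\xi_c=0$. Otherwise put
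\[
F_{s,c}=\{x\in F:\ (s+\xi_c-1)g_c(x)\ge(s+\xi_a)g_a(x)\ \text{for all }a\ne c\}.
\]
If $x\in F_{s,c}$, then either $g_c(x)=1$, or comparison with a maximizing $a$ gives $g_c(x)\ge s/(s+K)$. In both cases $g_c(x)\ge1/2$.

We claim that the sets $F_{s,c}+h'(s+\xi_c)c$ are pairwise disjoint. Suppose that
\[
x+h'(s+\xi_c)c=x'+h'(s'+\xi_{c'})c',
\]
with $x\in F_{s,c}$, $x'\in F_{s',c'}$, $(s,c)\ne(s',c')$ and $s\ge s'$. Then $x'-x\in\mathcal V_{h'}$. Moreover,
\[
(s'+\xi_{c'})g_{c'}(x)\le(s+\xi_c-1)g_c(x).
\]
If $c'=c$, this holds because $s'\le s-1$. If $g_{c'}(x)\le0$, it is trivial. In the remaining case it follows from $s'\le s$ and the definition of $F_{s,c}$. Hence $\ip{g(x)}{x'-x}\ge h'g_c(x)\ge h'/2$, which contradicts \eqref{extreme}. This proves the claim. By \eqref{half}, for every value of $\xi$,
\begin{equation}\label{packing}
\sum_{s,c}\PP(Z\in F_{s,c})\le2 .
\end{equation}

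Now fix $x\in F$ and $s$. Conditionally on $\xi_c\ge1$, an event of probability $1/2$, subtracting one from $\xi_c$ restores the original law of $\xi$. Therefore
\begin{align*}
\sum_c\PP_\xi(x\in F_{s,c})&\ge\frac12\sum_c\PP_\xi\Big(\max_a\xi_a\le K-1,\ c\text{ maximizes }a\mapsto(s+\xi_a)g_a(x)\Big)\\
&\ge\frac12\big(1-2m2^{-K}\big)\ge\frac38 .
\end{align*}
Averaging \eqref{packing} over $\xi$ gives $\frac38K\,\PP(Z\in F)\le2$.

(ii) Fix an order on $\mathcal A$, and let $F_c$ be the set of $x\in F$ for which $c$ is the first maximizer of $a\mapsto\ip{g(x)}a$. We show that the sets $F_c+sh'c$, for $1\le s\le K$ and $c\in\mathcal A$, are pairwise disjoint. Suppose that $x+sh'c=x'+s'h'c'$ with $x\in F_c$ and $x'\in F_{c'}$. If $s>s'$, then $\ip{g(x)}{x'-x}\ge h'\|g(x)\|_*$, which contradicts \eqref{extreme}. The case $s<s'$ is symmetric. If $s=s'$, the assumption in (ii) gives
\[
0\le\ip{g(x)-g(x')}{c'-c}=\big(\ip{g(x)}{c'}-\|g(x)\|_*\big)+\big(\ip{g(x')}c-\|g(x')\|_*\big).
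\]
So $c$ and $c'$ are maximizers at both points, and $c=c'$. The sets $F_c$ partition $F$, so \eqref{half} yields $K\PP(Z\in F)/2\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thC}}]
\emph{Level.} Let $T$ be eligible and $\mu\in V_{T\setminus\{j\}}$. Suppose that $y\in B_T$ passes (c) and that $\hat\sigma(y)>\sigma/2$. By (a), one of $a=\pm e_j$ satisfies $\ip{y-\mu}a\le-z\hat\sigma$. By (c), there is then $v\in\mathcal V_h$ with
\[
y+\hat\sigma v\in E_T\qquad\text{and}\qquad\ip{y-\mu}v\le-hz\hat\sigma/2=-25L\hat\sigma .
\]
The gain \eqref{gain2} is at least $(25L-1/2)/4\ge6L$. By \eqref{transport} and a union bound over $v$, these points $y$ have probability at most $e^{-4L}\PP_{\mu,\sigma}(E_T)\le\frac{\alpha_m}2\PP_{\mu,\sigma}(E_T)$. With Lemma \ref{variance}(i), this proves \eqref{level}.

\emph{Power.} Take $T=J$. For $C_0$ large enough, $(R_C)$ gives $\Delta\wedge\sqrt N\ge3z$. Since $\Delta>0$, the columns in $J$ are linearly independent. So $J$ is eligible, and $\min_j|\ip\mu{e_j}|=\Delta\sigma$.

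Condition on the residual $r=Y-\Pi_JY$, and suppose that $|Q-N|\le4\sqrt{NL}$. Then $\hat\sigma$ is fixed and $Y=\mu+r+\sigma Z$, with $Z$ standard Gaussian in $V_J$. Let $F$ be the set of $x\in V_J$ such that $y=\mu+r+\sigma x$ lies in $E_J\cap G_{\mu,\sigma}$ and fails (c). For $x\in F$, some point $ha/2$ is strictly separated from the convex hull in (c). This gives $g(x)\ne0$ such that
\[
\ip{g(x)}v<\tfrac h2\|g(x)\|_*\qquad\text{for all $v\in\mathcal V_h$ with }y+\hat\sigma v\in E_J.
\]
There are finitely many possible hulls, so $g$ can be taken Borel. Thus \eqref{extreme} holds with $h'=h\hat\sigma/\sigma\le2h$, and $6Kh'\lambda\le1$ by \eqref{numbers}. Lemma \ref{geometry}(i) gives $\PP(Z\in F)\le6/K$.

Integrating over $r$, and adding \eqref{typical} and Lemma \ref{variance}(ii), we get $\EE_{\mu,\sigma}(\one_{E_J}-\varphi_J)\le12/K\le\gamma$. Lemma \ref{reduction} concludes.
\end{proof}

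\begin{proof}[\textbf{Proof of Lemma \ref{minimax}}]
Write $E=E_T$ and $B=B_T$.

\emph{Step 1: reduction to mixtures.} The set $\{\varphi:0\le\varphi\le\one_B\}$ is convex and weak-$*$ compact in $L^\infty(\R^n)$. Each constraint in \eqref{level} and \eqref{power} is affine and weak-$*$ closed. It is therefore enough to satisfy any finite number of them. By separation of a compact convex set from an orthant in finite dimension, it is enough to satisfy each nonnegative combination of these.

So consider finite sums with nonnegative weights,
\[
f_0=\sum_{i\in I_0}w_i\phi_{\mu_i,\sigma_i},\qquad f_1=\sum_{i\in I_1}w_i\phi_{\mu_i,\sigma_i},\qquad W=\sum_{i\in I_1}w_i,
\]
where all $\mu_i$ lie in $V_T$, and $\mu_i$ satisfies $H_T$ for $i\in I_0$. We must find $\varphi$ such that
\begin{equation}\label{dual}
\int\varphi f_0+\int(\one_B-\varphi)f_1\le\alpha_m\int_Ef_0+\frac{6W}K .
\end{equation}

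\emph{Step 2: a likelihood ratio test.} Put
\[
\tilde f_0=\sum_{i\in I_0}w_i\phi_{\mu_i,\sigma_i}\one_{\{\hat\sigma/\sigma_i\in(1/2,2)\}},\qquad
\tilde f_1=\sum_{i\in I_1}w_i\phi_{\mu_i,\sigma_i}\one_{G_{\mu_i,\sigma_i}},
\]
and let $\varphi$ be the indicator of $B\cap\{K\tilde f_0\le f_1\}$. By Lemma \ref{variance}(i), $\int\varphi f_0\le\frac{\alpha_m}2\int_Ef_0+W/K$. The rest of $B$ is covered by three sets.
\begin{itemize}
\item On $B\cap\{f_1\le\alpha_m\tilde f_0/2\}$, the integral of $f_1$ is at most $\frac{\alpha_m}2\int_Ef_0$.
\item On $\{f_1>2\tilde f_1\}$, it is at most $2\int(f_1-\tilde f_1)\le W/K$, by \eqref{typical}.
\item The third set is $U=B\cap\{f_1/K<\tilde f_0<2f_1/\alpha_m\}\cap\{f_1\le2\tilde f_1\}$.
\end{itemize}
We shall prove that
\begin{equation}\label{window}
\PP_{\mu,\sigma}(U\cap G_{\mu,\sigma})\le2/K\qquad\text{for all }\mu\in V_T,\ \sigma>0.
\end{equation}
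This gives $\int_Uf_1\le2\int_U\tilde f_1\le4W/K$, and \eqref{dual} follows.

\emph{Step 3: a convex function with large subgradients.} Fix $\mu$, $\sigma$ and $r\perp V_T$ such that $r+V_T$ meets $U\cap G_{\mu,\sigma}$. We work on this affine space. There $\hat\sigma$ is a constant $s\in(\sigma/2,2\sigma)$, and $\tilde f_0$ is a sum of Gaussian terms with $\sigma_i\in(s/2,2s)$. Assign each term to one $j\in T$ such that $\mu_i\in V_{T\setminus\{j\}}$, and let $f^{(j)}$ be the sum of the terms assigned to $j$. Set
\[
f^*=\max_jf^{(j)},\qquad\psi(y)=\log f^*(y)+2\|y-\mu\|^2/s^2 .
\]
Then $0<f^*\le\tilde f_0\le mf^*$. Since $\sigma_i>s/2$, each function $\phi_{\mu_i,\sigma_i}(y)\exp(2\|y-\mu\|^2/s^2)$ is log-convex. Sums and maxima preserve log-convexity, so $\psi$ is convex. If $j$ is the first index with $f^{(j)}(y)=f^*(y)$, a subgradient of $\psi$ at $y$ is
\[
g(y)=\nabla\log f^{(j)}(y)+4(\Pi_Ty-\mu)/s^2,
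\]
the gradient being taken along $V_T$. In particular $\ip{g(y)-g(y')}{y-y'}\ge0$.

All the means in $f^{(j)}$ are orthogonal to $e_j$. So $\ip{\nabla\log f^{(j)}(y)}{e_j}$ equals $-\ip y{e_j}$ times a weighted average of the $\sigma_i^{-2}$, each of which exceeds $1/(4s^2)$. For $y\in B\cap G_{\mu,\sigma}$, check (a) gives $s\|g(y)\|_*\ge z/4-8\lambda$. By \eqref{numbers},
\begin{equation}\label{steep}
\tfrac12hs\|g(y)\|_*>6L .
\end{equation}

\emph{Step 4: this function varies little on $U$.} Let $y$ and $y'=y+sv$ lie in $U\cap G_{\mu,\sigma}$, with $v\in\mathcal V_h$. If $i\in I_1$ and $y'\in G_{\mu_i,\sigma_i}$, then $s<2\sigma_i$ and
\[
\log\frac{\phi_{\mu_i,\sigma_i}(y')}{\phi_{\mu_i,\sigma_i}(y)}=\frac{-s\ip{y'-\mu_i}v+s^2\|v\|^2/2}{\sigma_i^2}\le2(6Kh\lambda)+2(6Kh)^2\le1 .
\]
Hence $f_1(y')\le2\tilde f_1(y')\le2ef_1(y)$. The definition of $U$ now gives
\[
f^*(y')\le\frac{2f_1(y')}{\alpha_m}\le\frac{4eK}{\alpha_m}\tilde f_0(y)\le\frac{4eKm}{\alpha_m}f^*(y)\le e^{3L}f^*(y).
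\]
From $y$ to $y'$, the quadratic term of $\psi$ increases by at most $8(6Kh\lambda)+2(6Kh)^2\le L$. By convexity and \eqref{steep},
\[
\ip{g(y)}{y'-y}\le\psi(y')-\psi(y)\le4L<\tfrac12hs\|g(y)\|_* .
\]
In the coordinate $x=(y-\mu-r)/\sigma$, this is \eqref{extreme} with $h'=hs/\sigma\le2h$. By Lemma \ref{geometry}(ii), the conditional probability of $U\cap G_{\mu,\sigma}$ given the residual $r$ is at most $2/K$. Integrating over $r$ proves \eqref{window}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thD}}]
The tests satisfy \eqref{level}. Take $T=J$. Since $K\le13/\gamma$, condition $(R_D)$ gives $\Delta\wedge\sqrt N\ge3z$ for $C_0$ large enough. As in the proof of Theorem \ref{thC}, $J$ is eligible and $\min_j|\ip\mu{e_j}|=\Delta\sigma$. Lemma \ref{variance}(ii) and \eqref{power} give $\EE_{\mu,\sigma}(\one_{E_J}-\varphi_J)\le11/K\le\gamma$. Lemma \ref{reduction} concludes.
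\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{reliable}}]
The proof of Lemma \ref{variance}(i) uses only $\eta=4L/N$, $K\eta\le1/2$ and $e^{-2L}\le\alpha_m/32$, which still hold. Suppose that $\mu\in V_{T\setminus\{j\}}$, that $T$ is confirmed at $y$, and that $\hat\sigma>\sigma/2$. One of the two vectors $v=\pm he_j$ then has gain \eqref{gain2} at least $(hz-h^2/2)/4\ge6L$, and $y+\hat\sigma v\in E_T$. Since $2e^{-6L}\le\alpha_m/2$, \eqref{transport} gives \eqref{level}.

Now take $T=J$, which is eligible, and define $G_{\mu,\sigma}$ with the new $L$. Its complement has probability at most $(k_0+2)e^{-L}\le\gamma$. On $G_{\mu,\sigma}$ we still have $1/2\le Q/N\le2$, and (a) holds because $\Delta\ge3z$. On this set the $2k_0$ translations have gain at least $-2h\lambda-2h^2\ge-5L$. Since $N\ge625L$, the maps $\Gamma_{\pm\eta}$ have gain at least $-4\eta\sqrt{NL}-4\eta^2N\ge-L$. By \eqref{transport}, the points of $G_{\mu,\sigma}$ that a given one of these maps sends outside $E_J$ have probability at most $e^{5L}\delta$. So $J$ fails to be confirmed with probability at most
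\[
\gamma+\delta+(2k_0+2)e^{5L}\delta\le\gamma+e^{6L}\delta .
\]
Adding $\PP(\hat J\supsetneq J)\le\alpha$ gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
All asymptotic notation refers to $k\to\infty$ and is uniform in $\kappa$. Choose a prime $q\in[k^{1/35}/2,k^{1/35}]$. Define $x$ by $\bar\Phi(x)=1/q$, so that $x\sim\sqrt{2\log q}$, and set
\[
w=\frac\kappa{4x},\quad\tau=\frac{\log q}w,\quad\tau_1=\tau+30w,\quad\tau_2=\tau+33w,\quad b=\tau_2+x,
\]
\[
M=\lceil e^{\tau^2/2}/q\rceil,\qquad\rho=\tau^2/q .
\]
Then $\tau\asymp\kappa^{-1}(\log k)^{3/2}$, and $\rho\tau_2^2\to0$ because $\kappa\ge k^{-1/200}$. Moreover,
\begin{equation}\label{tails}
Me^{-\tau^2/2}\sim q^{-1},\qquad Me^{-\tau_1^2/2}\sim q^{-31},\qquad Me^{-\tau_2^2/2}\sim q^{-34}.
\end{equation}
There are at least $M$ polynomials over $\mathbb F_q$ of degree at most $\tau^2$. Fix a set $\mathcal C$ of $M$ of them, that is, a subset of a Reed--Solomon code. Two distinct elements of $\mathcal C$ agree at no more than $\rho q$ points.

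\emph{Step 1: one block of the design.} A block has $q^{32}$ layers. Take orthonormal vectors $f_{i,l,j}$ and $f'_{i,l}$, for $1\le i\le q^{32}$ and $l,j\in\mathbb F_q$. Put $d_{i,l}=f'_{i,l}-q^{-1}\sum_{l'}f'_{i,l'}$. These vectors sum to zero over $l$, have norm at most one, and satisfy $\ip{d_{i,l}}{d_{i,l'}}=-1/q$ for $l\ne l'$. The $q^2$ columns of layer $i$ are defined recursively by
\[
X_{i,l,j}=f_{i,l,j}+\sqrt q\,d_{i,l}+\Lambda_i\Sigma_i .
\]
Here $\Sigma_i$ is the sum of all columns of the lower layers, with $\Sigma_1=0$. The columns are linearly independent, since their coordinates on the $f_{i,l,j}$ form a unit triangular matrix. The columns of the lower layers thus have a dual basis in their own span. We take $\Lambda_i\ge1$ larger than the norms of its elements.

The \emph{candidates} of layer $i$ are the $M$ unit vectors
\[
u=q^{-1/2}\sum_lf_{i,l,P(l)}=q^{-1/2}\sum_lX_{i,l,P(l)}-\sqrt q\,\Lambda_i\Sigma_i,\qquad P\in\mathcal C .
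\]
The support $T(u)$ of this expansion consists of all the lower layers and of the $q$ columns $X_{i,l,P(l)}$. Distinct candidates have distinct supports. Their inner product lies in $[0,\rho]$, and is zero if their layers differ.

If one column is removed from $T(u)$, the span of the others is at distance at least $1/\sqrt2$ from $u$. To see this, take $v=u+d_{i,l}$ if the removed column is $X_{i,l,P(l)}$. If it belongs to a lower layer and has dual vector $X^*$, take $v=u-X^*/(\Lambda_i\sqrt q)$. In both cases $v$ is orthogonal to the remaining columns, $\ip vu=1$ and $\|v\|^2\le2$.

\emph{Step 2: the design and the ordering.} Place $q$ copies of the block in orthogonal subspaces. This uses $p=q^{35}\le k$ columns and $q^{35}+q^{34}\le n$ dimensions. Let $\mathcal B$ correspond to the means $\mu=b\sum_{r=1}^qu_r^*$, where $u_r^*$ is any candidate of block $r$. By Step 1, $\Delta\ge b/\sqrt2\ge c_0\kappa^{-1}(\log k)^{3/2}$.

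Call $\ip Yu$ the \emph{score} of $u$. Ties have probability zero and are broken in a fixed way. Let $\hat u_r$ be the candidate with the highest score in block $r$, and let $\tilde J=\bigcup_rT(\hat u_r)$. This is the maximum likelihood estimator. It therefore minimizes the average of $\PP(\hat J\ne J)$ over $\mathcal B$.

Let $\hat r$ be the block whose highest score is lowest. The ordering rule first lists the sets $T(\hat u_r)$ for $r\ne\hat r$. It then lists block $\hat r$ layer by layer, starting each layer with the $q$ columns of the best candidate of that layer. The remaining columns come last. The set $\tilde J$ is always an initial segment of this list, so
\[
\PP(\tilde J\ne J)=\delta+\PP(Y\in E_J,\ \tilde J\ne J).
\]
It suffices to show that the last term exceeds $\kappa$ for every $\beta\in\mathcal B$. The average of $\PP(\hat J\ne J)-\delta$ over $\mathcal B$ then exceeds $\kappa$ for every estimator.

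\emph{Step 3: the false candidates.} Fix $\beta\in\mathcal B$. The true scores $Z_r=\ip Y{u_r^*}$ are independent with law $\mathcal N(b,1)$. For a false candidate $u$ of block $r$, write
\[
\ip Yu=\ip u{u_r^*}Z_r+\zeta_u .
\]
The $\zeta_u$ are centered Gaussian with variance at most one, and their family is independent of $(Z_1,\dots,Z_q)$. If $Z_r\ge t>0$ and $\zeta_u<(1-\rho)t$, then the score of $u$ is less than $Z_r$. Let $\Omega_r$ be the event that
\begin{enumerate}
\item $\zeta_u<(1-\rho)\tau_2$ for all false candidates of all blocks;
\item $\zeta_u<(1-\rho)\tau$ for all false candidates in the layer of $u_r^*$;
\item some candidate in another layer of block $r$ has a score above $\tau_1$.
\end{enumerate}
By \eqref{tails}, $\rho\tau_2^2\to0$ and a union bound, the first two properties fail with probability $O(1/q)$. In a layer that contains no true candidate, the scores are standard Gaussian with correlations at most $\rho$. By Bonferroni's inequality, their maximum exceeds $\tau_1$ with probability at least
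\[
M\bar\Phi(\tau_1)-M^2e^{-\tau_1^2/(1+\rho)}\ge\frac{q^{-31}}{3\tau}-O(q^{-62})\ge\frac{q^{-31}}{4\tau}
\]
for large $k$. Block $r$ has $q^{32}-1$ such layers, they are independent, and $q/\tau\to\infty$. Hence $\PP(\Omega_r)=1-o(1)$.

\emph{Step 4: one weak block.} Let $W_r$ be the event that $\tau\le Z_r\le\tau_1$ and $Z_{r'}>\tau_2$ for all $r'\ne r$. These events are disjoint, and $W_r$ is independent of $\Omega_r$.

On $W_r\cap\Omega_r$, every block $r'\ne r$ has $\hat u_{r'}=u_{r'}^*$, with a score above $\tau_2$. In block $r$, the candidate $u_r^*$ is the best of its layer and all scores are below $\tau_2$. So $\hat r=r$ and $Y\in E_J$. On the other hand, the third property gives $\hat u_r\ne u_r^*$, so $\tilde J\ne J$.

Let $\phi$ be the standard Gaussian density. Since $\phi(x)/x\ge\bar\Phi(x)=1/q$,
\[
\PP(\tau\le Z_r\le\tau_1)=\int_{3w}^{33w}\phi(x+t)\,dt\ge\frac{1-o(1)}q\big(e^{-3\kappa/4}-e^{-33\kappa/4}\big).
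\]
The other true scores all exceed $\tau_2$ with probability $(1-1/q)^{q-1}\ge1/e$. Summing over $r$,
\[
\PP(Y\in E_J,\ \tilde J\ne J)\ge(1-o(1))\,e^{-1}e^{-3\kappa/4}\big(1-e^{-15\kappa/2}\big).
\]
The function $\kappa\mapsto e^{-1}e^{-3\kappa/4}(1-e^{-15\kappa/2})/\kappa$ is decreasing, and it exceeds $1.2$ at $\kappa=1/5$. The probability is therefore larger than $\kappa$ once $k\ge k_*$.
\end{proof}

\end{document}
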